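# The critical precision of approximate optimal stepsizes for the strictly convex quadratic minimization problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate optimal stepsize minimizes a model of the objective along the negative gradient. An exact model gives the slow steepest descent method. We determine how fast the model may become exact before acceleration is lost. Let the $k$th stepsize differ from the exact one by a relative error of at most $\delta_k\sim\frac{\kappa-1}{\kappa+1}\frac ck$, where $\kappa$ is the condition number. We consider quadratics whose initial gradient is spread over a finely filled spectrum, and study the best convergence factor attainable in $N$ steps as $N\to\infty$ with $\kappa$ fixed. It equals the conjugate gradient factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ if and only if
$$c\ge c^*=\tfrac12\max_{0\le\theta\le\pi/2}\theta\cos\theta=0.2805\ldots.$$
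At a second absolute constant $c_*\in(0.111,c^*)$, the number of steps per digit changes from order $\kappa$ to order $\sqrt\kappa$. With errors $o(1/k)$, no rule does better than the square of the classical steepest descent factor.

**Keywords:** approximate optimal stepsize; gradient method; inexact line search; zigzag; logarithmic potential

## 1. Introduction

We consider gradient methods for minimizing a strictly convex quadratic with condition number $\kappa$. The steepest descent (SD) method has worst-case convergence factor $\rho_{SD}=(\kappa-1)/(\kappa+1)$. Akaike [1] showed that its gradients settle into a zigzag between the extreme eigenspaces. Pronzato, Wynn and Zhigljavsky [2] treated Hilbert spaces and described which zigzags are stable. The Barzilai–Borwein method [3] is much faster in practice, but Yang and Yuan [4] recently proved that its worst-case factor is also $\rho_{SD}$.

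The conjugate gradient (CG) factor $\rho_{CG}=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is attained by Young's Chebyshev stepsizes [5] and by inverse stepsizes with the arcsine distribution [6–9]. These rules are not designed to stay near the exact stepsize. Among rules that are tied to the exact stepsize, Raydan and Svaiter [10] observed large gains from random relaxation, and Fridovich-Keil and Recht [11] proved non-accelerated bounds for approximately exact line search.

Liu, Liu and Dong [12] introduced approximate optimal stepsizes, which minimize a model of the objective; see also [13]. They concluded from their experiments that a good stepsize should be highly precise without being exact. This leaves a quantitative question. *If the model improves as the iteration proceeds, how fast may it converge before the method becomes as slow as SD?*

In this paper we answer this question asymptotically, for problems with a finely filled spectrum (Assumption 2.1). The critical relative error at step $k$ has order $1/k$, and we find the exact constant needed for the CG factor. The lower bounds apply to all stepsizes within the tolerance, even those chosen with full knowledge of the problem. The upper bounds come from alternating a slight under-relaxation with a slight over-relaxation. We know of no earlier sharp threshold for tolerances tending to zero.

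We use Akaike's spectral measures and his monotonicity of their variance, the stability condition for a fixed zigzag from [2], and arcsine-distributed symmetric pairs as in [6,7]. The new ingredient is a sharp limit on how fast an inexact stepsize can widen the zigzag. The method passes through unstable zigzags by spending damping accumulated earlier, in the manner of a delayed loss of stability [14].

Section 2 states the problem and the method. Section 3 contains the convergence analysis, and Section 4 derives the two thresholds. Section 5 discusses what remains open.

## 2. Gradient method with asymptotically exact stepsizes

Let
$$f(x)=\tfrac12x^TAx-b^Tx,\qquad x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=Ax_k-b,$$
where $A$ is symmetric and positive definite and $\kappa=\lambda_{\max}/\lambda_{\min}>1$. Put $R=(\kappa+1)/(\kappa-1)$. Then $\rho_{SD}=1/R$ and $\rho_{CG}=1/(R+\sqrt{R^2-1})$. The exact stepsize is $\alpha_k^{SD}=g_k^Tg_k/g_k^TAg_k$.

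**Definition 2.1.** Fix tolerances $\delta_k\in[0,1)$ with $Rk\delta_k\to c\in[0,\infty)$. Stepsizes are **admissible** if
$$|\alpha_k/\alpha_k^{SD}-1|\le\delta_k\quad\text{for all }k. \tag{2.1}$$
We write $E_N$ for the infimum of $\|g_N\|/\|g_0\|$ over all admissible stepsizes.

A quadratic model with Hessian $B_k$ gives the approximate optimal stepsize $g_k^Tg_k/g_k^TB_kg_k$ of [12]. It is admissible if $(1-\delta_k)B_k\preceq A\preceq(1+\delta_k)B_k$. Conversely, every admissible stepsize comes from such a model, with $B_k$ a multiple of $A$. An admissible step achieves at least the fraction $1-\delta_k^2$ of the exact step's decrease in $f$.

Write the eigenvalues and the inverse stepsizes as
$$\lambda=\tfrac12(\lambda_{\max}-\lambda_{\min})(R+z),\qquad 1/\alpha_k=\tfrac12(\lambda_{\max}-\lambda_{\min})(R+\beta_k).$$
Let $\nu_k$ be the probability measure on $z\in[-1,1]$ whose weights are the squared eigencomponents of $g_k/\|g_k\|$. Denote its mean by $m_k$ and its variance by $s_k^2$. Put $e_k=\beta_k-m_k$ and $\sigma_k=(s_k^2+e_k^2)^{1/2}$. Then
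$$d\nu_{k+1}=\frac{(z-\beta_k)^2}{\sigma_k^2}\,d\nu_k,\qquad \frac{\|g_{k+1}\|}{\|g_k\|}=\frac{\sigma_k}{R+\beta_k},\qquad \frac{\alpha_k}{\alpha_k^{SD}}=1-\frac{e_k}{R+\beta_k}. \tag{2.2}$$
For admissible stepsizes, $R+\beta_k$ is bounded above and away from zero, and $e_k=O(1/(k+1))$. We also use
$$t_k=\sqrt{1-s_k^2},\qquad D_k=\int(1-z^2)\,d\nu_k=t_k^2-m_k^2,\qquad V_k=\int(1-z^2)^2d\nu_k,$$
$$a_k=s_k^{-2}\int z(z-m_k)^2d\nu_k,\qquad d_k=\tfrac12(m_k-a_k).$$
If $\nu_k$ is supported on $\{-1,1\}$, the SD values $\beta_k$ alternate between $t_k$ and $-t_k$. Thus $t_k$ measures the width of the zigzag.

**Assumption 2.1.** For each $N\ge2$ a problem is given, of any dimension and with the same $\kappa$. There are constants $C_0,p>0$, independent of $N$, such that
$$\nu_0(J)\ge|J|^p/C_0\quad\text{for every closed interval }J\subset[-1,1]\text{ with }|J|\ge\ell_N:=\frac1{2N^2}. \tag{2.3}$$

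For example, $A$ may be diagonal with at least $4N^2+1$ equally spaced eigenvalues, and $g_0=(1,\dots,1)^T$. Since only $\nu_0$ matters, one may also take a single problem in Hilbert space whose spectral density is bounded below by a positive constant.

Under (2.3), $\nu_0$ has at least $2N^2$ support points, so $g_k\ne0$ and $s_k>0$ for $k\le N$. With $J_+=[1-\ell_N,1]$ and $J_-=-J_+$, we also have
$$s_0\ge1/C,\qquad \nu_0(J_\pm)\ge N^{-C}. \tag{2.4}$$
Here and below, $C$ denotes constants independent of $N$ and $k$.

We describe the width as a function of the scaled time $\xi=k/N$.

**Definition 2.2.** A **profile** is a nondecreasing function $\tau:(0,1)\to[0,1]$, with $\tau(1):=\tau(1-)$. Its potential is
$$U(\zeta)=\int_0^1\log|\zeta^2-\tau(\xi)^2|\,d\xi,\qquad\zeta\in\mathbb C.$$
The profile is **stable** if $U(z)\le U(1)$ for all $z\in[0,1]$. The class $\mathcal T_c$ consists of the stable profiles satisfying
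$$\tau(\xi_2)-\tau(\xi_1)\le2c\log(\xi_2/\xi_1),\qquad0<\xi_1<\xi_2<1. \tag{2.5}$$
The **rate** of a profile is
$$I(\tau)=\frac12\int_0^1\log\frac{1-\tau^2}{R^2-\tau^2}\,d\xi=\frac{U(1)-U(R)}2 .$$

The class $\mathcal T_c$ does not depend on $\kappa$. The integrand of $I$ is negative and decreasing in $\tau$. We identify a profile with its law $\mu$ under Lebesgue measure. If $F$ is the distribution function of $\mu$ and $c>0$, then (2.5) says that $F(t)e^{-t/(2c)}$ is nondecreasing on $[0,\tau(1))$. Equivalently,
$$\Lambda_c(\mu):=2c\,d\mu-F\,dt\ge0\quad\text{on }(0,\tau(1)). \tag{2.6}$$

Let $G(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|\ge0$ be the Green function of $[-1,1]$. It is even and continuous, vanishes on $[-1,1]$, and is harmonic elsewhere. The profile $\tau_\omega(\xi)=\sin(\pi\xi/2)$ has the arcsine law $\omega$, and its potential is the classical $2G-\log4$ [15]. Since $\xi\tau_\omega'(\xi)=\theta\cos\theta$ with $\theta=\pi\xi/2$,
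$$I(\tau_\omega)=-G(R)=\log\rho_{CG},\qquad \tau_\omega\in\mathcal T_c\iff c\ge c^*. \tag{2.7}$$
Integrating $U(z)\le U(1)$ against $\omega$ shows that every stable profile satisfies
$$U(1)\ge-\log4. \tag{2.8}$$

We now define the method. Given $c>0$, $\tau\in\mathcal T_c$ and $q,\xi_0\in(0,1)$, put
$$\hat\tau(\xi)=\min\{q\tau(\xi),\,2c\log^+(\xi/\xi_0)\}, \tag{2.9}$$
extended as a constant for $\xi\ge1$. This function is Lipschitz and vanishes on $[0,\xi_0]$. Let $N_0=\lceil N^{3/4}\rceil$ and take
$$\frac{\alpha_k}{\alpha_k^{SD}}=\begin{cases}1,&k<\sqrt N,\\ 1+\delta_k\operatorname{sgn}d_k,&\sqrt N\le k<N_0,\\ 1-(-1)^k\varepsilon_k,&N_0\le k<N,\end{cases} \tag{2.10}$$
where
$$\varepsilon_{2j}=\varepsilon_{2j+1}=\min\Big\{\delta_{2j},\delta_{2j+1},\frac{\Delta_j}{4R}\Big\},\qquad \Delta_j=\hat\tau\Big(\frac{2j+2}N\Big)-\hat\tau\Big(\frac{2j}N\Big).$$
These stepsizes are admissible by construction. The second stage closes the zigzag, and the third reopens it along $\hat\tau$.

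**Remark.** For $\tau=\tau_\omega$, apart from an initial segment and terms $o(1/N)$, the rule is
$$\alpha_k=\Big(1-(-1)^k\frac{q\pi}{4RN}\cos\frac{\pi k}{2N}\Big)\alpha_k^{SD}.$$

## 3. Convergence analysis

We first show that the rate of every profile in $\mathcal T_c$ can be approached. We then show that stability and the speed limit (2.5) constrain all admissible stepsizes.

**Lemma 3.1.** *Suppose that $s_k\ge\underline s>0$ and that $|e_k|$ is sufficiently small in terms of $\underline s$. With constants depending only on $\underline s$,*
$$d_k=m_k+O(D_k),\qquad m_{k+1}=-m_k+O(D_k+|e_k|), \tag{3.1}$$
$$d_{k+1}=-d_k-2e_k+O(e_k^2+V_k), \tag{3.2}$$
$$t_{k+1}^2\le t_k^2+4d_ke_k+O(e_k^2),\qquad 2|d_k|\le t_k+t_{k+1}+O(|e_k|). \tag{3.3}$$

***Proof.*** Drop the index $k$, mark the next iterate by a prime, and work in $L^2(\nu)$. The functions $1$ and $v=(z-m)/s$ are orthonormal, and
$$z=m+sv,\qquad zv=s+av+r,\qquad r\perp1,v.$$
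The polynomial $sr=(z-a)(z-m)-s^2$ is the monic quadratic of least norm, so $s^2\|r\|^2\le V$. Its orthogonality to $z-m$ gives
$$(m+a)s^2=-\int(1-z^2)(z-m)\,d\nu,$$
and hence $m+a=O(D)$.

Put $\cos\phi=s/\sigma$, $\sin\phi=e/\sigma$, and
$$u=v\cos\phi-\sin\phi,\qquad w=\cos\phi+v\sin\phi .$$
Then $d\nu'=u^2d\nu$, and direct calculation gives
$$m'=\langle zu,u\rangle=a-2e+O(e^2),\qquad\langle zw,w\rangle=m+2e+O(e^2),$$
$$(z-m')u=\tilde sw+r\cos\phi,\qquad \tilde s=s\cos2\phi-2d\sin\phi\cos\phi=s-2de/s+O(e^2).$$
The formula for $m'$ yields (3.1). It also yields the second part of (3.3), because $|m|\le t$ and $|m'|\le t'$. The first part follows from $s'^2=\tilde s^2+\|r\|^2\cos^2\phi$.

Finally, $a'$ is the Rayleigh quotient of multiplication by $z$ at $\tilde sw+r\cos\phi$. Since $\langle zw,r\rangle=\|r\|^2\sin\phi$ and $|\langle zr,r\rangle|\le\|r\|^2$, we have $a'=\langle zw,w\rangle+O(V)$. This proves (3.2). □

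For $z\in[0,1]$, $t\in[0,1)$ and $\eta\ge0$, define
$$h_\eta(z,t)=\log\frac{|z^2-t^2|+\eta}{1-t^2}.$$
A stable profile satisfies $\int_0^1h_0(z,\tau)\,d\xi\le0$ for every $z\in[0,1]$.

**Lemma 3.2.** *Let $\tau$ be stable.*

*(i) The profiles $\min\{\tau,T\}$ and $q\tau$ are stable for $T\in[0,1]$ and $q\in(0,1)$.*

*(ii) Let $\tau\in\mathcal T_c$ with $c>0$, let $q\in(0,1)$, and put $q'=(1+q)/2$. There is $\eta>0$ such that, for all sufficiently small $\xi_0$, we have $\hat\tau\in\mathcal T_c$ and*
$$\int_0^\xi h_\eta(z,\hat\tau)<0\qquad(0\le z\le q',\ 0<\xi\le1). \tag{3.4}$$

***Proof.*** The function $h_0(z,t)$ is nonpositive when $2t^2\le1+z^2$. For larger $t$ it is positive and increasing. Thus $h_0(z,\min\{\tau,T\})$ is either nonpositive throughout or at most $h_0(z,\tau)$ throughout. This proves the first claim.

Since $\tau$ is nondecreasing, the same sign pattern gives $\int_0^\xi h_0(z,\tau)\le0$ for every $\xi$. Hence $U_\xi(z)=\int_0^\xi\log|z^2-\tau^2|$ is at most $U_\xi(1)$ on $[0,1]$. It is strictly increasing on $[1,\infty)$. Therefore
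$$\int_0^\xi h_0(z,q\tau)=U_\xi(z/q)-U_\xi(1/q)<0\qquad(0\le z<1), \tag{3.5}$$
which completes (i).

Stability at $z=0$ forces $\tau(0+)\le1/\sqrt2$. Choose $\xi_1>0$ with $q\tau(\xi_1)<1/\sqrt2$. For small $\eta$, the function $h_\eta$ is negative on $[0,q']\times[0,q\tau(\xi_1)]$. This gives (3.4) for $\xi\le\xi_1$.

On the compact set $[0,q']\times[\xi_1,1]$, the continuous functions $\int_0^\xi h_\eta(z,q\tau)$ decrease to (3.5) as $\eta\downarrow0$. For some fixed $\eta>0$ they are therefore bounded above by a negative constant. Now $h_\eta$ is bounded for $t\le q$, and $\hat\tau=q\tau$ for $\xi\ge\xi_0e^{1/(2c)}$. So (3.4) holds when $\xi_0$ is small.

Stability of $\hat\tau$ follows from (3.4) for $z\le q'$, and from $h_0(z,\hat\tau)\le0$ for $z\ge q'$. Both functions in (2.9) satisfy (2.5), so their minimum does too. □

**Theorem 3.1.** *Let $c>0$ and $\tau\in\mathcal T_c$, and assume (2.4). For $q$ and $\xi_0$ as in Lemma 3.2(ii), the method (2.10) satisfies $N^{-1}\log(\|g_N\|/\|g_0\|)\to I(\hat\tau)$. Consequently,*
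$$\limsup_{N\to\infty}E_N^{1/N}\le e^{I(\tau)}.$$

***Proof.*** *Step 1: closing the zigzag.* Exact steps do not increase $t_k$, by (3.3). For $\sqrt N\le k<N_0$, equations (2.2) and (3.3) give
$$t_{k+1}^2\le t_k^2-\frac{|d_k|}{Ck}+\frac C{k^2}. \tag{3.6}$$
By induction, $s_k^2\ge s_0^2/2$ for $k\le N_0$ when $N$ is large. Moreover $\sum_{\sqrt N\le k<N_0}|d_k|/k=O(1)$.

In this range $k<N_0$, the numbers $|\beta_k|$ are bounded away from $1$. Put $W_k=\nu_k(J_+)\nu_k(J_-)$. Since $\sigma_k^2=1-\beta_k^2-D_k+O(|e_k|)$,
$$\log\frac{W_{k+1}}{W_k}\ge2\log\frac{(1-\ell_N)^2-\beta_k^2}{\sigma_k^2}\ge\frac{D_k}2-C(\ell_N+|e_k|).$$
Summing, and using $W_0\ge N^{-C}$ and $W_k\le1$, we obtain
$$\nu_{N_0}(J_\pm)\ge N^{-C},\qquad\sum_{k<N_0}D_k=O(\log N). \tag{3.7}$$
Thus $\sum(|d_k|+D_k)/k$ over $\sqrt N\le k<N_0$ is bounded, while $\sum1/k$ tends to infinity. Some index in this range has $|d_k|+D_k=o(1)$, and then $t_k=o(1)$ by (3.1). By (3.6), $t_{N_0}=o(1)$.

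Let $N_1=2\lfloor\xi_0N/2\rfloor$. The steps $N_0\le k<N_1$ are exact. Hence $t_k$, $\beta_k$ and $d_k$ are $o(1)$ uniformly for $N_0\le k\le N_1$.

*Step 2: concentration at the endpoints.* Fix a small $\theta\in(0,q'-q)$. Suppose that $N_1\le k\le N$ and
$$|\beta_j-(-1)^j\hat\tau(j/N)|\le\theta\qquad(N_0\le j<k). \tag{3.8}$$
For $z\in[0,1]$ let
$$Q(z)=\prod_{N_0\le j<k}\frac{|z-\beta_j|}{1-\beta_j}.$$
If $z\ge q'$, each factor is at most $1-(1-z)/2$. If $z\le q'$, the product of two consecutive factors is at most $\exp h_\eta(z,\hat\tau(j/N))$, provided that $\theta$ is small in terms of $\eta,q$ and $N$ is large. In the latter case Riemann summation gives, uniformly,
$$\log Q(z)\le\frac N2\int_0^{k/N}h_\eta(z,\hat\tau)+o(N).$$
By (3.4) and compactness, the two cases together give $Q(z)\le e^{-N(1-z)/C}$ on $[0,1]$.

On $J_+$ we have $Q\ge(1-C\ell_N)^N\ge1/2$. By (3.7), for $0<r<1$,
$$\nu_k([0,1-r])\le\frac{\nu_k([0,1-r])}{\nu_k(J_+)}\le N^Ce^{-Nr/C}.$$
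The same argument applies on $[-1,0]$. Taking $r$ to be a large multiple of $N^{-1}\log N$ yields
$$D_k=O(N^{-1}\log N),\qquad V_k=O(N^{-2}\log^2N). \tag{3.9}$$

*Step 3: following the profile.* Assume (3.8) for some $k$ with $N_1<k<N$. Then (3.9) holds at all indices from $N_1$ to $k$. For $N_1\le j<k$, the variance $s_j^2=1-m_j^2-D_j$ is bounded away from zero.

Put $y_j=(-1)^jd_j$. Since $e_j=(-1)^j\varepsilon_j(R+\beta_j)=O(1/N)$, equation (3.2) gives
$$y_{j+1}=y_j+2\varepsilon_j(R+\beta_j)+O(N^{-2}\log^2N).$$
By (2.5), $\Delta_i\le2c/i$, so $\varepsilon_{2i}=\Delta_i/(4R)+o(1/N)$. By (3.1), $\beta_{2i}+\beta_{2i+1}=o(1)$. Therefore
$$y_{2i+2}-y_{2i}=\Delta_i+o(1/N).$$
Summing gives $y_{k-1}=\hat\tau(k/N)+o(1)$. Then (3.1) gives
$$\beta_k=(-1)^k\hat\tau(k/N)+o(1),$$
uniformly in $k$. For large $N$ this extends (3.8) by one index, so by induction it holds up to $N$.

For $k\ge N_0$ we now have
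$$\sigma_k^2=1-\hat\tau(k/N)^2+o(1),\qquad (R+\beta_k)(R+\beta_{k+1})=R^2-\hat\tau(k/N)^2+o(1).$$
The first $N_0$ steps contribute $o(N)$ to $\log(\|g_N\|/\|g_0\|)$, so (2.2) gives the stated limit. Letting $\xi_0\downarrow0$ and then $q\uparrow1$ gives $I(\hat\tau)\to I(\tau)$ by monotone convergence. □

For the lower bounds, let Assumption 2.1 hold and choose arbitrary admissible stepsizes for each $N$. Let $M=M(N)\le N$ satisfy $\liminf M/N>0$. Along a subsequence, the empirical law of $t_0,\dots,t_{M-1}$ converges weakly to some law $\mu$. We call the corresponding profile $\tau$ a **limit profile**. Limits in the next two lemmas are taken along this subsequence.

**Lemma 3.3.** *We have $\sum_{k<M}D_k=o(N)$. The limit profile is stable and satisfies*
$$U(\zeta)\le U(1)+2G(\zeta)\quad(\zeta\notin[-1,1]),\qquad\frac1M\log\frac{\|g_M\|}{\|g_0\|}\to I(\tau). \tag{3.10}$$

***Proof.*** Let $P(z)=\prod_{k<M}(z-\beta_k)$, and let $\|P\|$ be its maximum modulus on $[-1,1]$. We use Markov's inequality $\|P'\|\le M^2\|P\|$ and Bernstein's inequality $|P(\zeta)|\le\|P\|e^{MG(\zeta)}$ [15,16].

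By the first, $|P|\ge\|P\|/2$ on a subinterval of length $\ell_N$. Hence (2.3) gives
$$\prod_{k<M}\sigma_k^2=\int P^2d\nu_0\ge N^{-C}\|P\|^2.$$
Applying the second at $\pm\zeta$, we obtain
$$\prod_{k<M}\frac{|\zeta^2-\beta_k^2|}{\sigma_k^2}\le N^Ce^{2MG(\zeta)}. \tag{3.11}$$

Take $\zeta=1+i\eta$ with $\eta>0$. The Cauchy–Schwarz inequality gives $|\zeta^2-\beta_k^2|\ge|1-\beta_k^2|+\eta^2$. Recall that $\sigma_k^2=1-\beta_k^2-D_k+O(|e_k|)$. So the $k$th factor in (3.11) is at least $1+D_k/2$ for $k\ge k_0(\eta)$, and the earlier factors are bounded away from zero. Therefore
$$\limsup\frac1M\sum_{k<M}\log(1+D_k/2)\le2G(1+i\eta).$$
Letting $\eta\to0$ proves the first claim. In particular, the empirical law of $|\beta_k|$ also converges to $\mu$.

Put $S=M^{-1}\sum_{k<M}\log\sigma_k^2$. For nonreal $\zeta$, (3.11) gives $U(\zeta)\le\liminf S+2G(\zeta)$. Since $\sigma_k^2=1-t_k^2+e_k^2$, upper semicontinuity gives $\limsup S\le U(1)$. Using $U(z)\le U(z+i\eta)$ and letting $\eta\to0$, we find
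$$U(z)\le\liminf S\le\limsup S\le U(1)\qquad(0\le z\le1).$$
This proves stability and $S\to U(1)$. The inequality in (3.10) follows for nonreal $\zeta$, and by continuity for real $\zeta\notin[-1,1]$.

By (2.8), $\mu(\{1\})=0$. Thus $s_k$ is bounded away from zero outside an arbitrarily small fraction of the indices. At the remaining large indices, (3.1) gives
$$(R+\beta_k)(R+\beta_{k+1})=R^2-t_k^2+O(D_k+1/k).$$
Hence $M^{-1}\sum_{k<M}\log(R+\beta_k)\to U(R)/2$, and (2.2) completes the proof. □

The widths $t_k$ need not be monotone. The next lemma gives the speed limit for their increasing rearrangement, below the final width.

**Lemma 3.4.** *If also $t_M\to T$, then $\min\{\tau,T\}$ belongs to $\mathcal T_c$, and its value at $1$ is $T$.*

***Proof.*** Stability follows from Lemmas 3.2(i) and 3.3. Let $0<\xi_1<\xi_2\le1$ and $\tau(\xi_1)<t'<t''<T$. If $\xi_2<1$, suppose also that $t''<\tau(\xi_2)$. It suffices to prove
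$$t''-t'\le2c\log(\xi_2/\xi_1). \tag{3.12}$$
Indeed, the case $\xi_2<1$ gives (2.5) for $\min\{\tau,T\}$, and the case $\xi_2=1$, $\xi_1\to1$ gives $\tau(1)\ge T$.

Let $l$ be the number of indices $k<M$ with $t_k\le t'$. By weak convergence, $l\ge(\xi_1-o(1))M$, and at most $(\xi_2+o(1))M$ indices have $t_k\le t''$. Let $i$ be the last index below $M$ with $t_i\le t'$. Let $j\le M$ be the first later index with $t_j\ge t''$. Then $i\ge l-1$ and $l+j-i-1\le(\xi_2+o(1))M$. Hence
$$\frac ji\le1+\frac{j-i}{l-1}\le\frac{\xi_2}{\xi_1}+o(1).$$

For $i\le k<j$ we have $s_k^2\ge1-t''^2>0$ and $t_{k+1}>t'>0$. Combining the two parts of (3.3) and dividing by $t_k+t_{k+1}$ gives
$$t_{k+1}-t_k\le2|e_k|+O(e_k^2)\le\frac{2c}{Rk}(R+m_k)+o(1/N).$$
Pairing consecutive terms and using (3.1) and Lemma 3.3, we get $\sum_{i\le k<j}m_k/k=o(1)$. Summation now gives $t''-t'\le2c\log(j/i)+o(1)$, which proves (3.12). □

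## 4. The critical tolerances

**Theorem 4.1.** *Let Assumption 2.1 hold, let $Rk\delta_k\to c$, and put $c^*=\frac12\max_{0\le\theta\le\pi/2}\theta\cos\theta$.*

*(i) If $c\ge c^*$, then $E_N^{1/N}\to\rho_{CG}$.*

*(ii) If $c<c^*$, then $\liminf E_N^{1/N}>\rho_{CG}$.*

***Proof.*** Taking $\zeta=R$ in (3.10) shows that every limit profile has $I(\tau)\ge\log\rho_{CG}$. Thus $\liminf E_N^{1/N}\ge\rho_{CG}$ for every $c$. Part (i) follows from Theorem 3.1 and (2.7).

For (ii), suppose that the lower limit equals $\rho_{CG}$. Then some admissible runs have a limit profile, with $M=N$, such that $I(\tau)=-G(R)$. The function $U-U(1)-2G$ is harmonic and nonpositive outside $[-1,1]$, and it vanishes at $R$. By the maximum principle it vanishes identically. Expansion at infinity shows that $\mu$ and $\omega$ have the same even moments. Hence $\mu=\omega$.

We claim that $\max_{\xi N\le k\le N}t_k\to1$ for every $\xi\in(0,1)$. Otherwise, along a further subsequence, these widths are at most some $T<1$ and
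$$\omega=\xi\mu'+(1-\xi)\mu''.$$
Here $\mu'$ is the limit law of the first $\lfloor\xi N\rfloor$ widths, and $\mu''$ is supported in $[0,T]$. Fix $z\in(T,1)$ and integrate $h_0(z,\cdot)$. The integral is zero for $\omega$, nonpositive for $\mu'$ by Lemma 3.3, and negative for $\mu''$. This contradiction proves the claim.

We can therefore choose $M=N-o(N)$ with $t_M\to1$. The first $M$ widths still have limit law $\omega$. Lemma 3.4 gives $\tau_\omega\in\mathcal T_c$, so $c\ge c^*$ by (2.7). □

The same threshold applies to a single infinite run.

**Corollary 4.1.** *For a fixed problem in Hilbert space satisfying (2.3) for all intervals, an infinite admissible sequence with $\liminf_k\|g_k\|^{1/k}=\rho_{CG}$ exists if and only if $c\ge c^*$.*

***Proof.*** Necessity follows from Theorem 4.1(ii). After $k$ steps, every interval $J$ contains a subinterval of length $|J|/(3k+3)$ at least that far from $\beta_0,\dots,\beta_{k-1}$. Hence $\nu_k$ satisfies (2.3) with other constants. Shifting the tolerances by $k$ does not change $c$. We may thus concatenate runs given by Theorem 4.1(i), each long enough to bring $\|g_k\|^{1/k}$ as close to $\rho_{CG}$ as desired. □

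To locate the change from order $\kappa$ to order $\sqrt\kappa$, define
$$\bar t(c)=\sup\{\tau(1):\tau\in\mathcal T_c\},\qquad c_*=\inf\{c:\bar t(c)=1\}.$$
The function $\bar t$ is nondecreasing, and $c_*$ is an absolute constant.

**Lemma 4.1.** *We have $e^\gamma/16\le c_*<c^*$, where $\gamma$ is Euler's constant. In particular, $c_*>0.111$.*

***Proof.*** For $\tau\in\mathcal T_c$, (2.5) gives
$$1-\tau(\xi)^2\le2(1-\tau(1))+4c\log(1/\xi).$$
If $\bar t(c)=1$, let $\tau(1)\to1$ in (2.8). Since $\int_0^1\log\log(1/\xi)\,d\xi=-\gamma$, we obtain $-\log4\le\log(4c)-\gamma$. This is the lower bound.

For the upper bound, let $\chi$ be the sum of the unit mass at $0$ and the uniform probability measure on $[0.7,0.8]$. For $t\le0.8$ and $z\in[0,1]$,
$$z^2|z^2-t^2|\le\max\{t^4/4,\,1-t^2\}=1-t^2.$$
Thus $h_0(z,0)+h_0(z,t)\le0$, and the normalization of $\omega+\epsilon\chi$ is stable.

The density of $\Lambda_{c^*}(\omega)$ is nonnegative. It vanishes only at $t=\sin\theta$ with $\theta\tan\theta=1$, that is, at $t\approx0.758$. It is bounded away from zero outside $[0.7,0.8]$. The density of $\Lambda_{c^*}(\chi)$ on $(0,1)$ is at least $20c^*-2>0$ on $[0.7,0.8]$, and at least $-2$ elsewhere. For small $\epsilon>0$, the density of $\Lambda_{c^*}(\omega+\epsilon\chi)$ is therefore bounded below by a positive constant. Since the distribution function is bounded, (2.6) persists for some $c<c^*$. □

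**Theorem 4.2.** *Let Assumption 2.1 hold and let $Rk\delta_k\to c$.*

*(i) If $c>c_*$, there is $\vartheta>0$, depending only on $c$, such that $\limsup E_N^{1/N}\le\rho_{CG}^{\,\vartheta}$.*

*(ii) If $c<c_*$, then with $K=1/(1-\bar t(c)^2)$, which depends only on $c$,*
$$\liminf E_N^{1/N}\ge\big(1+K(R^2-1)\big)^{-1/2}\ge\rho_{SD}^{\,K}.$$

*(iii) If $\delta_k=o(1/k)$, then (ii) holds with $K=2$.*

***Proof.*** (i) Fix $c_0\in(c_*,c)$, and put $\eta=c/c_0-1$ and $t_1=\sqrt{15}/4$. By (2.8), every stable law gives mass at least $1/2$ to $[0,t_1]$. By Lemma 3.2(ii), we can fix $\hat\tau\in\mathcal T_{c_0}$ with $t_1<\hat\tau(1)<1$ whose law $\hat\mu$ has mass at least $\xi_0>0$ at zero.

Take any $\tau_0\in\mathcal T_{c_0}$ with $T=\tau_0(1)>\hat\tau(1)$, and let $\mu_0$ be its law. Let $\omega_T$ be the law of the stable profile $T\tau_\omega$. Applying (2.6) with $c_0$ gives the following lower bounds, in multiples of $dt$.

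| | on $(0,t_1)$ | on $[t_1,T)$ |
|---|---|---|
| $\Lambda_c(\mu_0)$ | $0$ | $\eta/2$ |
| $\Lambda_c(\hat\mu)$ | $\eta\xi_0$ | $-1$ |
| $\Lambda_c(\omega_T)$ | $-1$ | $-1$ |

Put $\epsilon_1=\eta/4$ and $\epsilon_2=\min\{\eta/4,\epsilon_1\eta\xi_0\}$. The normalization of $\mu_0+\epsilon_1\hat\mu+\epsilon_2\omega_T$ satisfies (2.6). It is a mixture of stable laws, so it belongs to $\mathcal T_c$. Its rate is at most $\vartheta I(T\tau_\omega)$, where $\vartheta=\epsilon_2/(1+\epsilon_1+\epsilon_2)$ is independent of $T$ and $\kappa$. Since $\bar t(c_0)=1$, we may let $T\to1$. Theorem 3.1 and (2.7) give (i).

(ii) Fix $\epsilon>0$ and apply Lemma 3.4 with $M$ maximizing $t_k$ over $\epsilon N\le k\le N$. It shows that the upper limit of this maximum is at most $\bar t(c)<1$. As $\epsilon$ is arbitrary, every limit profile with $M=N$ is bounded by $\bar t(c)$. Its rate is therefore at least
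$$\frac12\log\frac{1-\bar t(c)^2}{R^2-\bar t(c)^2}=-\frac12\log\big(1+K(R^2-1)\big).$$
Lemma 3.3 gives the first inequality, and Bernoulli's inequality gives the second.

(iii) Here $c=0$. The class $\mathcal T_0$ consists of the constants in $[0,1/\sqrt2]$, so $K=2$. □

**Remark.** The upper bounds in Theorems 4.1 and 4.2 use only (2.4). They therefore also hold for every fixed matrix and every initial gradient with nonzero components in both extreme eigenspaces. The lower bounds use all of Assumption 2.1.

## 5. Conclusion and discussion

The suggestion in [12] that a stepsize should be precise but not exact has a sharp asymptotic form on quadratics with a finely filled spectrum. A relative error of $0.281/k$ at step $k$ leaves enough freedom to attain the CG factor for every $\kappa$, with $f$ decreasing at every step. An error $o(1/k)$ allows at most the factor $\rho_{SD}^2$. In particular, on such problems no approximate optimal stepsize whose model Hessians converge to $A$ with relative error $o(1/k)$ can accelerate.

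These results concern $N\to\infty$ for fixed $\kappa$, in exact arithmetic. The rule (2.10) uses $N$ and $\kappa$. It is meant to show attainability, and we have not tested it numerically. We also make no claim that the particular stepsize GM_AOS of [12] satisfies (2.1). The exact value of $c_*$ remains open, as does the question whether the bound of Theorem 3.1, minimized over $\mathcal T_c$, is the exact optimal factor for $0<c<c^*$.
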